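# A Cubic Resolution Law for Density Approximation and Bayesian Filtering Using Power and Logarithmic Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much generalized logarithmic moments add to power moments. Consider a piecewise analytic density whose derivative of order $\alpha$ jumps across an analytic hypersurface, and suppose that both kinds of moments are known up to order $2n$. Put $N=\sqrt n$ for densities with Gaussian tails on $\mathbb R^d$, and $N=n$ on the torus, where the data are covariance lags and cepstral coefficients. The usual surrogates built from one kind of moments have $L^1$ error at least of order $N^{-(\alpha+1)}$. We prove that every density sharing both kinds lies within $O(N^{-3(\alpha+1)})$, and that this exponent cannot be improved. The rational surrogate obtained by convex optimization obeys the same bound, even when it fails to match the moments. For data of precision $e^{-m}$, with $C_0\log N\le m\le N$, the worst-case error has exact order $(Nm^2)^{-(\alpha+1)}$. Finally, we show that the cubic rate survives the recursion of the non-Gaussian Bayesian filter of Wu and Lindquist on every finite horizon.

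## 1. Introduction

In this paper, we ask how accurately a density is determined by finitely many of its moments together with finitely many moments of its logarithm. The question comes from non-Gaussian Bayesian filtering, where the predicted density must be replaced at each step by a surrogate with finitely many parameters. Wu and Lindquist [1] fitted a surrogate $\theta/Q$ to the power moments, with $\theta$ a reference density and $Q$ a polynomial. In [2] they added generalized logarithmic moments and obtained surrogates $P\theta/Q$. Their simulations show a marked improvement, notably for a density with sharp peaks. However, they give no convergence rate and no theorem that separates the two methods.

The idea has a longer history in spectral estimation, where it is known as covariance and cepstral matching. It goes back to Musicus and Kabel [3] and to Byrnes, Enqvist and Lindquist [4]. Ringh, Karlsson and Lindquist [5] extended it to several dimensions and used it for image compression. They proved that the dual problem always has a solution, and that this solution may match neither set of moments. Regularized, generalized and multivariate versions are studied in [6–8]. These theories concern a fixed order. To our knowledge, the resolution gained as the order grows has not been determined.

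Karlsson and Georgiou [9] studied the set of all spectra with given covariances and observed that its diameter in total variation never shrinks. Nonlinear data change this, since a strictly convex integral upgrades weak convergence to strong convergence [10, 11]. Using all moments of the graph of a function up to degree $n$, Marx et al. [12] obtained the $L^1$ rate $n^{-1/4}$ for univariate functions of bounded variation. Much higher accuracy is possible with methods that are told in advance that the unknown is piecewise smooth or sparse [13–15]. Here we impose no such model on the competing densities, and the estimator knows nothing about the singularities.

We find that the logarithmic moments cube the resolution. The usual surrogates based on one kind of moments resolve a singularity at the scale $1/N$, whereas the two kinds together resolve it at the scale $1/N^3$. The upper bound uses a dual certificate, in the spirit of [15], whose algebraic form is borrowed from Newman [16]. The lower bound uses a $\cos\pi\lambda$ inequality of the type proved by Hellsten, Kjellberg and Norstad [17]. In both, the exponent comes from $\cos(\pi/3)=1/2$. A cubic scale also occurs at the hard edge of the Cauchy two-matrix model [18].

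The rest of the paper proceeds as follows. In Section 2, we define the surrogates and state the error bound for the filter. In Section 3, we state the cubic law and prove its upper bounds. In Section 4, we complete its proof with the lower bounds. In Section 5, we compare with surrogates using one kind of moments and give three examples. Two proofs are deferred to the appendices.

## 2. Bayesian filtering and the density surrogates

Consider the scalar system
$$x_{t+1}=f_tx_t+\eta_t,\qquad y_t=h_tx_t+\nu_t,\qquad t=0,1,\dots,$$
where $f_t,h_t\ne0$ and the initial state and the noises are independent. Let $g_t(x)=\rho_{\nu_t}(y_t-h_tx)$. The density $\pi_t$ of $x_t$ given $y_0,\dots,y_{t-1}$ starts from $\pi_0=\rho_{x_0}$ and evolves in two steps.

**Measurement update:**
$$\pi_t^+=g_t\pi_t\Big/\int g_t\pi_t .\tag{1}$$

**Time update:**
$$\pi_{t+1}(x)=\int\rho_{\eta_t}(x-f_tu)\,\pi_t^+(u)\,du.\tag{2}$$

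We treat the approximation of a density on a space $X$ in two cases at once, for any $d\ge1$.

- **(G)** $X=\mathbb R^d$, $\theta$ is a Gaussian density, $\mathcal V_n$ is the space of real polynomials of degree at most $2n$, and $N=\sqrt n$.
- **(T)** $X=(\mathbb R/2\pi\mathbb Z)^d$, $\theta$ is the uniform density, $\mathcal V_n$ is the space of real trigonometric polynomials of degree at most $2n$ in each variable, and $N=n$. In all weights and tail conditions, $|x|$ is then read as $0$.

The power and generalized logarithmic moments of a density $\rho$ are
$$\sigma(Q)=\int Q\rho,\qquad \xi(P)=\int P\theta\log\rho,\qquad P,Q\in\mathcal V_n .$$
The moments of order zero are included. The letters $c,C$ denote positive constants that do not depend on $n$ or on the precision of the data, and $n$ is always assumed sufficiently large.

**Definition 2.1.** Let $0\le\varepsilon\le1$. A positive function $\rho'$ is an *$\varepsilon$-surrogate* of $\rho$ if
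$$\Big|\int Q(\rho'-\rho)\Big|\le\varepsilon\int|Q|\rho,\qquad \Big|\int P\theta\log\frac{\rho'}{\rho}\Big|\le\varepsilon\int|P|\theta$$
for all $P,Q\in\mathcal V_n$, with absolutely convergent integrals. We write $D_n(\rho,\varepsilon)$ for the supremum of $\|\rho'-\rho\|_1$ over all $\varepsilon$-surrogates.

Clearly $D_n\le3$. The $0$-surrogates are the order-$2n$ P&L density surrogates of [2].

To describe the surrogate that is computed in practice, let $k(a,b)=a\log(a/b)-a+b$, with $k(0,b)=b$ and $k(a,0)=\infty$ for $a>0$. This function is lower semicontinuous, convex and positively homogeneous, hence subadditive. It satisfies
$$(\sqrt a-\sqrt b)^2\le k(a,b)\le (a-b)^2/b.\tag{3}$$
For nonnegative functions $P,Q$, set
$$\mathbb K_\rho(P,Q)=\int k(P\theta,Q\rho).$$
When $P,Q\in\mathcal V_n$, this equals
$$\sigma(Q)-\xi(P)+\int P\theta\log\frac{P\theta}{Q}-\int P\theta .$$
On the set where the constant coefficient $p_0$ of $P$ is $1$, it is the dual functional of [2], up to an additive constant.

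If $\mathbb K_\rho$ vanishes at a nonzero pair of nonnegative elements of $\mathcal V_n$, then $\rho=P\theta/Q$, and we put $\hat\rho=\rho$. Otherwise $\mathbb K_\rho$ is coercive on these pairs, being homogeneous and lower semicontinuous. It then has a minimizer $(\hat P,\hat Q)$ subject to $p_0=1$, as in [5], and we put $\hat\rho=\hat P\theta/\hat Q$. We call $\hat\rho$ the *rational surrogate*. We do not assume that it matches the moments.

**Algorithm 1** (the filter of [2]). Start from $\hat\pi_0=\pi_0$. At time $t$:

1. Apply (1) and (2) to $\hat\pi_t$, and call the result $\tilde\pi_{t+1}$.
2. Compute the moments $\sigma$ and $\xi$ of $\tilde\pi_{t+1}$.
3. Let $\hat\pi_{t+1}$ be the rational surrogate, or any $0$-surrogate, of $\tilde\pi_{t+1}$.

We next specify the densities. Let $\Sigma\subset X$ be a nonempty, compact, two-sided, real-analytic hypersurface without boundary. For $d=1$ this is a finite set. Let $s$ be the signed distance near $\Sigma$, and let $|s|$ denote the distance to $\Sigma$ everywhere.

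**Definition 2.2.** A real function $F$ is *piecewise analytic*, written $F\in\mathcal A(\Sigma,M)$, if its germ at each $x\notin\Sigma$ extends holomorphically to the complex ball of radius $1/M$ about $x$, with modulus at most $Me^{-|x|^2/M}$.

The two sides of $F$ then continue to holomorphic functions $F_\pm$ on a neighborhood of $\Sigma$ that depends only on $\Sigma$ and $M$. We say that $F$ has *order* $\alpha\in\{0,1,\dots\}$ if $|F_+-F_-|\le C|s|^\alpha$ near $\Sigma$. It has *exact order* $\alpha$ if, moreover, it does not have order $\alpha+1$. A probability density $\rho$ is *admissible* if $\rho\in\mathcal A(\Sigma,M)$ and $\rho\ge M^{-1}e^{-M|x|^2}$ for some $\Sigma$ and $M$.

Thus a jump has exact order $0$ and a kink has exact order $1$.

**Theorem 2.3.** *Let each $\rho_{\eta_t}$ be admissible of order $\beta$. Let $\rho_{x_0}$ and each $\rho_{\nu_t}$ be piecewise analytic of order $\gamma$, where for $\rho_{\nu_t}$ the decay factor $e^{-|x|^2/M}$ is not required. Put $\alpha=\beta+\gamma+1$, and fix observations for which the denominators in (1) are positive. Then, for each $t$ and all large $n$, Algorithm 1 satisfies*
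$$\|\hat\pi_t-\pi_t\|_1+\|\hat\pi_t^+-\pi_t^+\|_1\le C_t\,n^{-3(\alpha+1)/2}.$$

The proof is given in Appendix A. It rests on the analysis of a single approximation step, to which we now turn.

## 3. The cubic resolution law

**Theorem 3.1.** *Let $\rho$ be admissible of exact order $\alpha$, in case (G) or (T).*

*(i) There is a constant $C_0$ such that, for $C_0\log N\le m\le N$,*
$$c\,(Nm^2)^{-(\alpha+1)}\le D_n(\rho,e^{-m})\le C\,(Nm^2)^{-(\alpha+1)}.$$

*(ii) Both $D_n(\rho,0)$ and $\|\hat\rho-\rho\|_1$ are at most $CN^{-3(\alpha+1)}$.*

*(iii) In case (T), $D_n(\rho,0)\ge cN^{-3(\alpha+1)}$ for every such $\rho$. In case (G) with $d=1$, the same lower bound holds for the admissible density*
$$\rho(x)=\mathrm{const}\cdot\theta(x)\sqrt{2+\cos x}\,\big(2+\mathbf 1_{x>0}\tanh^\alpha(x/4)\big).\tag{4}$$

In this section we prove the upper bounds. They use only the following property of the surrogates.

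**Lemma 3.2.** *Every $\varepsilon$-surrogate $\rho'$ satisfies*
$$\mathbb K_{\rho'}(P,Q)\le\mathbb K_\rho(P,Q)+\varepsilon\int(P\theta+Q\rho)\tag{5}$$
*for all nonnegative $P,Q\in\mathcal V_n$. The rational surrogate satisfies (5) with $\varepsilon=0$.*

*Proof.* We may assume that $\mathbb K_\rho(P,Q)<\infty$. The first claim follows from
$$k(P\theta,Q\rho)-k(P\theta,Q\rho')=P\theta\log(\rho'/\rho)+Q(\rho-\rho').\tag{6}$$
The second is trivial if $\hat\rho=\rho$. Otherwise, homogeneity and minimality give, for $\tau>0$,
$$\mathbb K_\rho(\hat P+\tau P,\hat Q+\tau Q)\ge(1+\tau p_0)\,\mathbb K_\rho(\hat P,\hat Q)\ge\mathbb K_\rho(\hat P,\hat Q).$$
The difference quotients of the integrand are bounded above by $k(P\theta,Q\rho)$. As $\tau\downarrow0$, they decrease to the right side of (6) with $\rho'=\hat\rho$. By monotone convergence, its integral is nonnegative. ∎

By (3) and (5), a pair with small $\mathbb K_\rho(P,Q)$ forces $\rho'$ to be close to $\rho$ wherever $Q$ is large. We therefore want $Q$ to grow rapidly away from $\Sigma$, while $|P\theta-Q\rho|$ stays below $\sqrt Q$. The next lemma provides the profile.

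**Lemma 3.3.** *For every integer $l\ge1$ and every $\vartheta>0$, there is a real entire function $B$ with $|B(z)|\le Ce^{|z|^{1/3}}$ such that, for $u\ge0$,*
$$B(u)\ge ce^{\frac34u^{1/3}},\qquad B(-u)\ge-\vartheta B(u),\qquad B(-u)^2\le C(1+u)^{-l}B(u).$$

*Proof.* Let $B_0(z)=\sum_{j\ge0}z^j/(3j+3l)!$. Then $z^lB_0(z)$ differs by a polynomial from $\frac13\sum_{\zeta^3=z}e^\zeta$. The cube roots of $-u$ have real part at most $u^{1/3}/2$. Hence, as $u\to\infty$,
$$B_0(u)\sim\tfrac13u^{-l}e^{u^{1/3}},\qquad B_0(-u)=O\big(u^{-l}e^{u^{1/3}/2}\big).$$
Adding a large positive constant to $B_0$ gives $B$. ∎

We use the standard cutoffs of [19, §1.4]. Convolving an indicator function with $\mu$ mollifiers of radius $r/\mu$ gives a smooth $\chi$ with $0\le\chi\le1$ and
$$|\partial_j^l\chi|\le(C\mu/r)^l,\qquad 0\le l\le\mu.\tag{7}$$

**Lemma 3.4.** *For every $A\ge1$ there is $L\ge1$ with the following property. Let $\mu$ be an integer with $(d+1)\log N\le\mu\le n$. Let $f$ be a smooth real function on $X$, supported in $|x|\le e^{A\mu}$, such that*
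$$|f|\le e^{A\mu},\qquad |\partial_j^\mu f|\le e^{A\mu}(N/L)^\mu,\quad j=1,\dots,d.$$
*Then some $T\in\mathcal V_n$ satisfies*
$$|f-T|\le Z:=e^{-2\mu}+\big(|x|^2/(An)\big)^n .$$

*Proof.* With constants depending only on $A$ and $d$, the Fourier transform satisfies
$$|\hat f(\omega)|\le C^\mu\min\{1,(N/(L|\omega|))^\mu\}.$$
Discarding the frequencies $|\omega|>N/\sqrt L$ changes $f$ by at most $C^\mu L^{-\mu/2}N^d$, which is below $e^{-2\mu}$ for large $L$. This settles case (T).

In case (G), replace each remaining $e^{i\omega\cdot x}$ by its Taylor polynomial of degree $2n-1$. The additional error is at most
$$C^\mu\frac{(N|x|/\sqrt L)^{2n}}{(2n)!}\le\Big(\frac{C|x|^2}{Ln}\Big)^n,$$
and we take $L\ge CA$. ∎

The densities produced by the filter are only approximately piecewise analytic, so we prove the upper bound in a perturbed form. Define
$$w_c=\exp\big(cN\min\{|s|,1\}^{1/3}\big).$$

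**Proposition 3.5.** *Fix $\Sigma,\alpha,M$. Let $\rho$ be a probability density and let $F\in\mathcal A(\Sigma,M)$, both possibly depending on $n$. Assume that*

*(a) $M^{-1}e^{-M|x|^2}\le\rho\le M$, and $\int|x|^{2j}\rho\le(Mj)^j$ for $1\le j\le n$;*

*(b) $|F_+-F_-|\le M(|s|+N^{-3})^\alpha$ on a fixed neighborhood of $\Sigma$;*

*(c) $|\rho-F|\le MN^{-3(\alpha+1)}/w_{1/M}$.*

*There is a constant $C_0$ such that, if $C_0\log N\le m\le N$ and $\rho'\ge0$ satisfies (5) with $\varepsilon=e^{-m}$, then*
$$\|\rho'-\rho\|_1\le C(Nm^2)^{-(\alpha+1)}.$$
*For $m=N$, moreover,*
$$\int w_c\,|\rho'-\rho|\le CN^{-3(\alpha+1)}.\tag{8}$$

*Proof.* We choose a large $A$, then $L$ by Lemma 3.4, then a small $\kappa>0$, and finally $C_0$. Put
$$\mu=\lfloor\kappa m\rfloor,\quad r=\frac{L\mu}N,\quad \delta=\frac r{\mu^3},\quad u=\frac s\delta,\quad \lambda=\min\{|u|^{1/3},\mu\}.$$
Then $r\le L\kappa$ is as small as we please, and $N^{-3}\le\delta\le C/(Nm^2)$. Since $N\delta^{1/3}\ge\kappa^{-2/3}$, a small $\kappa$ gives
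$$w_{1/M}\ge e^{A\lambda},\qquad m\ge(A+1)\mu .\tag{9}$$
We take $C_0$ so large that $\mu\ge(12+6\alpha+d)\log N$. Then $e^{-\mu/4}\le\delta$ and $e^{-\mu}\le\delta^{2\alpha+1}$.

*Step 1: a smooth certificate.* By (a) and (c), $c\le F_\pm\le C$ on a fixed neighborhood of $\Sigma$. Take $B$ from Lemma 3.3 with $l=2\alpha+2$. Choose $\vartheta\le\frac12$ so small that $B(u)F_++B(-u)F_->0$ on that neighborhood.

Let $R=e\sqrt{M\mu}$, so that $\int_{|x|>R}\rho\le e^{-2\mu}$ by (a). Choose cutoffs $\chi,\psi$ satisfying (7), with $\chi=1$ for $|s|\le r$, $\chi=0$ for $|s|\ge3r$, $\psi=1$ for $|x|\le R$, and $\psi=0$ for $|x|\ge R+2r$. Define
$$\begin{aligned}
P_0\theta&=\chi\,[B(u)F_++B(-u)F_-]+e^\mu(1-\chi)\psi F,\\
Q_0&=\chi\,[B(u)+B(-u)]+e^\mu(1-\chi).
\end{aligned}$$
On the support of $(1-\chi)\psi$ we have $1/\rho\le e^{C\mu}$. For large $A$, (c) and (9) therefore give $|F-\rho|\le e^{-\mu}\rho$ there. Hence
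$$P_0\ge0,\qquad Q_0\ge ce^{3\lambda/4}.$$

For $0<s\le3r$ we have $F=F_+$ and $u^{1/3}\le2\lambda$. By (3), Lemma 3.3 and (9),
$$\begin{aligned}
&k\big(B(u)F_++B(-u)F_-,\,[B(u)+B(-u)]\rho\big)\\
&\qquad\le C\frac{B(-u)^2}{B(u)}(F_+-F_-)^2+Ce^{u^{1/3}}(F-\rho)^2\\
&\qquad\le C\delta^{2\alpha}(1+u)^{-2}+C\delta^{2\alpha+2}.
\end{aligned}$$
The side $s<0$ is symmetric. By subadditivity, the terms containing $1-\chi$ contribute at most
$$e^\mu\int(1-\chi)\big[\psi\,k(F,\rho)+(1-\psi)\rho\big]\le2e^{-\mu}.$$
Integrating, we obtain $\mathbb K_\rho(P_0,Q_0)\le C\delta^{2\alpha+1}$.

*Step 2: a polynomial certificate.* The functions $P_0$ and $Q_0-e^\mu$ are sums of cutoffs multiplied by analytic functions. Within complex distance $r$ of the relevant supports we have $|u|\le C\mu^3$ in the terms containing $B$, and $|x|^2\le C\mu$ in all terms. The analytic factors are thus bounded there by $e^{C\mu}$.

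By Cauchy's estimates, (7) and Leibniz' rule, the derivatives $\partial_j^\mu$ of both functions are at most $e^{C\mu}(\mu/r)^\mu$. Here $\mu/r=N/L$, and $C$ does not depend on $A$, $L$ or $\kappa$. So Lemma 3.4 applies for large $A$.

Adding $2Z\in\mathcal V_n$ to the approximants gives $P,Q\in\mathcal V_n$ with
$$Z\le P-P_0\le3Z,\qquad Z\le Q-Q_0\le3Z .$$
Using $k(a,b)\le a\log^+(a/b)+b$ and (a), we find, for large $A$,
$$\mathbb K_\rho(P-P_0,Q-Q_0)\le C\int Z\,\big[(1+|x|^2)\theta+\rho\big]\le Ce^{-2\mu}.$$
Subadditivity gives $\mathbb K_\rho(P,Q)\le C\delta^{2\alpha+1}$. Since $\int(P\theta+Q\rho)\le Ce^{A\mu}$, (5) and (9) give the same bound for $\mathbb K_{\rho'}(P,Q)$.

*Step 3: the error bound.* By (3), both $\sqrt{Q\rho}$ and $\sqrt{Q\rho'}$ are close to $\sqrt{P\theta}$ in $L^2$. Thus
$$H:=\int Q\,(\sqrt{\rho'}-\sqrt\rho)^2\le C\delta^{2\alpha+1}.$$
Let $W=e^{\lambda/4}$. Then $Q\ge cW^3$ and $\int\rho/W\le C\delta+e^{-\mu/4}\le C\delta$. Since
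$$|\rho'-\rho|\le(\sqrt{\rho'}-\sqrt\rho)^2+2\sqrt\rho\,|\sqrt{\rho'}-\sqrt\rho|,$$
the Cauchy–Schwarz inequality yields
$$\int W|\rho'-\rho|\le CH+C\sqrt{\delta H}\le C\delta^{\alpha+1}.$$
Finally, $W\ge1$, and $W\ge w_c$ for some $c>0$ when $m=N$. ∎

Taking $F=\rho$ and using Lemma 3.2 proves the upper bounds in Theorem 3.1. It remains to show that they cannot be improved.

## 4. The lower bounds

Throughout this section, $\rho$ is admissible of exact order $\alpha$. For $P,Q\in\mathcal V_n$ of arbitrary sign, write
$$I=\int\frac{(\rho+|P\theta-Q\rho|)^2}{\rho+|P|\theta+|Q|\rho},\qquad Y=\int(|P|\theta+|Q|\rho).$$
We first show that a small worst-case error always has a certificate.

**Lemma 4.1.** *If $D>D_n(\rho,\varepsilon)$, then some $P,Q\in\mathcal V_n$ satisfy $I\le4D$ and $\varepsilon Y\le D$.*

*Proof.* To each measurable $v:X\to[-\frac12,\frac12]$, associate the point
$$\Big(\int\rho|v|,\ \ Q\mapsto\int Q\rho v,\ \ P\mapsto\int P\theta\log(1+v)\Big)$$
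of $\mathbb R\times\mathcal V_n^*\times\mathcal V_n^*$. The integral of an integrably bounded, closed-valued map into a finite-dimensional space, with respect to a nonatomic measure, is compact and convex [20]. So these points form a compact convex set, which contains $0$.

Let $\mathcal B$ be the product of the closed $\varepsilon$-balls for the norms dual to $\int|Q|\rho$ and $\int|P|\theta$. If the last two coordinates lie in $\mathcal B$, then $\rho(1+v)$ is an $\varepsilon$-surrogate. Our set is therefore disjoint from $[D,\infty)\times\mathcal B$. Strict separation gives $\tau\ge0$ and $P,Q\in\mathcal V_n$ such that, for all $v$,
$$\int\big[\tau\rho|v|-Q\rho v+P\theta\log(1+v)\big]<\tau D-\varepsilon Y .$$
Taking $v=0$ shows that $\tau>0$, so we may assume $\tau=1$.

Now let $v$ have the sign of $P\theta-Q\rho$ and the modulus
$$|v|=\frac{\rho+|P\theta-Q\rho|}{2(\rho+|P|\theta+|Q|\rho)} .$$
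Since $|\log(1+v)-v|\le v^2$, the integral is at least $I/4$. ∎

**Lemma 4.2.** *For fixed $M>0$, every $P\in\mathcal V_n$ satisfies*
$$|P(x+iy)|\le Cn^d\,e^{M|x|^2+CN|y|}\int|P(u)|e^{-M|u|^2}du .$$

*Proof.* In case (T), use the Fourier expansion. In case (G), rescale to $M=\frac12$. The Hermite polynomials $H_j$, orthonormal for $e^{-x^2}$, satisfy $H_j'=\sqrt{2j}\,H_{j-1}$ and Cramér's bound $|H_j(x)|\le e^{x^2/2}$. Taylor's formula gives $|H_j(x+iy)|\le e^{x^2/2+\sqrt{2j}|y|}$. Expand $P$ in products of the $H_j$. There are $O(n^d)$ coefficients, each bounded by the integral. ∎

The next lemma is a simple form of the inequality in [17]. We include its proof.

**Lemma 4.3.** *Let $v\ge0$ be continuous on $|z|\le r$ and subharmonic inside. If $v(-x)\le v(x)/2$ for $0\le x\le r$, then*
$$v(z)\le2(|z|/r)^{1/3}\max v .$$

*Proof.* Let $h(z)=\operatorname{Re}z^{1/3}$, with $|\arg z|\le\pi$. This function is continuous, and harmonic off the negative axis. Also $h(-x)=h(x)/2$ and $\frac12|z|^{1/3}\le h(z)\le|z|^{1/3}$.

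For $\tau>0$ let $T=\max v/(h+\tau)$, and suppose that $T>0$. By the maximum principle, $v-T(h+\tau)$ attains its maximum $0$ on the boundary of the slit disc. It cannot do so on the slit, where
$$v(-x)\le\tfrac12T(h(x)+\tau)<T(h(-x)+\tau).$$
Hence it does so on the circle, and $T\le2r^{-1/3}\max v$. Let $\tau\downarrow0$. ∎

We now reduce to one variable. Near $\Sigma$, the quotient $(\rho_+-\rho_-)/s^\alpha$ is analytic, and it is nonzero at some $x_*\in\Sigma$. Consider the parallel lines
$$z\mapsto y+z\nabla s(x_*),$$
with $y\in\Sigma$ near $x_*$. There is $r_0\in(0,1]$ such that, on all these lines, $\theta$, $\rho_\pm$ and $(\rho_+-\rho_-)/z^\alpha$ are holomorphic for $|z|\le2r_0$, with moduli between $c$ and $C$. Moreover, $\rho=\rho_\pm$ for real $z$ with $\pm z>0$. By Fubini's theorem, a uniform lower bound for an integral over these segments gives one over $X$.

**Proposition 4.4.** *Fix $A>0$. If $\log N\le m\le N$ and $Y\le e^{Am}$, then $I\ge c(Nm^2)^{-(\alpha+1)}$.*

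*Proof.* Put $r=r_0m/N$ and $\delta=r/m^3$. On each of the lines it suffices to prove
$$I_0:=\int_{-2r}^{2r}\frac{(1+|P\theta-Q\rho|)^2}{1+|P|+|Q|}\,dx\ge c\delta^{\alpha+1}.$$
We may assume that $I_0\le\delta^{\alpha+1}$. Define
$$E_\pm=P\theta-Q\rho_\pm,\qquad U_\pm(z)=\int_1^2\big(1+|E_\pm(\tau z)|\big)\,d\tau .$$
Sums and integrals of log-subharmonic functions are log-subharmonic, so $\log U_\pm$ is subharmonic for $|z|<r$. Since $Nr\le m$, Lemma 4.2 gives $U_\pm\le e^{Cm}$ there.

Solving for $P$ and $Q$ in terms of $E_\pm$ gives, on the real segment,
$$1+|P|+|Q|\le C|x|^{-\alpha}(2+|E_+|+|E_-|).$$
Also $E_\pm=P\theta-Q\rho$ for $\pm x>0$. The Cauchy–Schwarz inequality therefore yields
$$U_\pm(\pm x)^2\le C_1I_0\,x^{-\alpha-1}\,(U_++U_-)(\pm x),\qquad 0<x\le r.\tag{10}$$

Set
$$V_\pm(z)=\frac{|z|^{\alpha+1}U_\pm(z)}{2C_1\delta^{\alpha+1}},\qquad v_\pm=\log^+V_\pm .$$
By (10), $V_+^2\le\max\{V_+,V_-\}$ on $(0,r]$. Hence $v_+\le v_-/2$ there. In the same way, $v_-\le v_+/2$ on $[-r,0)$.

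Thus $v(z)=v_+(-z)+v_-(z)$ satisfies the hypotheses of Lemma 4.3, and $\max v\le Cm$. Since $(\delta/r)^{1/3}=1/m$, we obtain $v(\pm\delta)\le C$, and hence $U_\pm(\delta)\le C$. Substituting this into (10) gives
$$1\le U_+(\delta)^2\le CI_0\,\delta^{-\alpha-1}.\qquad ∎$$

Apply Lemma 4.1 with $\varepsilon=e^{-m}$ and $D_n(\rho,\varepsilon)<D\le4$. Then $Y\le4e^m$, so Proposition 4.4 proves the lower bound in Theorem 3.1(i). For exact data, the bound on $Y$ must come from $\rho$ itself.

**Lemma 4.5.** *In the cases of Theorem 3.1(iii), all $P,Q\in\mathcal V_n$ satisfy $Y\le e^{CN}\Delta$, where $\Delta=\|P\theta-Q\rho\|_1$.*

*Proof.* We use the standard propagation of smallness. Let $\Omega\subset\mathbb C^d$ be a bounded domain, $E\subset\Omega$ a real ball, and $K\subset\Omega$ a compact set. Then there are $C$ and $\tau\in(0,1)$ such that every holomorphic $f$ on $\Omega$ satisfies
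$$\sup_K|f|\le C\,\|f\|_{L^1(E)}^\tau\,\sup_\Omega|f|^{1-\tau}.\tag{11}$$
Indeed, Cauchy's estimates convert the $L^1$ norm into a supremum on a smaller ball. One then applies the two-constant theorem [21, §4.3] in each variable along a chain of polydiscs. The same argument covers analytic continuation along a fixed path.

Call a quantity *small* if it is at most $e^{CN}\Delta^\tau Y^{1-\tau}$ for fixed $C$ and $\tau\in(0,1)$. Since $\Delta\le Y\le\Delta+2\|Q\rho\|_1$, it suffices to show that $\|Q\rho\|_1$ is small.

In case (T), the functions $E_\pm$ are bounded by $e^{CN}Y$ on a complex ball about $x_*$. Each has $L^1$ norm at most $\Delta$ on a real ball on its own side of $\Sigma$. By (11), both are small on a real ball where $|\rho_+-\rho_-|\ge c$, and so is $Q$. A second application of (11) makes $Q$ small on the whole torus.

For the density (4) we have $c\theta\le\rho\le C\theta$. Lemma 4.2, centered at the mean of $\theta$, bounds $P\theta$ and $Q\theta$ by $e^{CN}Y$ on the strip $|\operatorname{Im}z|\le3$. Both branches of the last factor in (4) have modulus between $1$ and $3$ on this strip.

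Continue $P\theta-Q\rho$ from $[2\pi j,2\pi(j+1)]$ once around the branch point $(2j+1)\pi+i\operatorname{arccosh}2$. It returns as $P\theta+Q\rho$. By (11), both functions are small on that interval, uniformly in $j\in\mathbb Z$. Hence $\|Q\theta\|_\infty$ is small.

Finally, $Q\theta$ is a combination of the first $2n+1$ orthonormal Hermite functions $\varphi_j$ associated with $\theta$. These satisfy $\|\varphi_j\|_1\le C\|(1+|x|)\varphi_j\|_2\le C\sqrt n$. Consequently $\|Q\rho\|_1\le Cn^2\|Q\theta\|_\infty$, which is small. ∎

Now apply Lemma 4.1 with $\varepsilon=0$ and $D_n(\rho,0)<D\le4$. The Cauchy–Schwarz inequality gives $\Delta^2\le I(1+Y)\le16(1+Y)$. Together with Lemma 4.5, this implies $Y\le e^{CN}$. Proposition 4.4 with $m=N$ then gives $4D\ge cN^{-3(\alpha+1)}$. This completes the proof of Theorem 3.1.

## 5. Comparison and examples

We compare Theorem 3.1 with the surrogates $\theta/Q$ and $P\theta$, which correspond to using only one kind of moments.

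**Proposition 5.1.** *Let $\rho$ be admissible of exact order $\alpha$. For every $P\in\mathcal V_n$, and every nonzero $Q\ge0$ in $\mathcal V_n$ with $\int Q\rho\le e^N$,*
$$\|P\theta-\rho\|_1\ge cN^{-(\alpha+1)},\qquad \|\theta/Q-\rho\|_1\ge cN^{-(\alpha+1)}.$$

This is an estimate of classical type, proved in Appendix B. It applies to the surrogate of [1], because matching the power moments gives $\int Q\rho=\int\theta=1$.

**Example 1 (spectra and images).** Let $\rho$ be admissible on the $d$-torus, with a jump across $\Sigma$. A model of order $2n$ has $p\asymp n^d$ parameters. The error of the maximum-entropy spectrum is at least $cp^{-1/d}$. That of the covariance and cepstral solution is at most $Cp^{-3/d}$. The number of parameters needed for a given accuracy is thus reduced to the order of its cube root.

**Example 2 (sharp peaks).** A Gaussian prior and a Laplace likelihood give a posterior on $\mathbb R$ of exact order $1$. The error is at least $cn^{-1}$ with power moments, and at most $Cn^{-3}$ with both kinds. For a mixture of Laplace densities wrapped on the circle, the two bounds are $cn^{-2}$ and $Cn^{-6}$. This is the periodic counterpart of the third example of [2]. That example itself has exponential tails and lies outside our assumptions.

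**Example 3 (filtering).** Let $x_0$ be Gaussian, let $\nu_t$ be Laplace distributed, and let $\rho_{\eta_t}(x)\propto e^{-x^2/2-|x|}$. Then $\beta=\gamma=1$, and Theorem 2.3 bounds the error of Algorithm 1 by $C_tn^{-6}$.

The second derivatives of $\pi_t^+$ and $\rho_{\eta_t}$ each consist of one nonzero atom and a bounded integrable function. Hence the fourth derivative of $\pi_{t+1}$ has an atom, and $\pi_{t+1}$ is admissible of exact order $3$. By Proposition 5.1, the surrogate of [1] has error at least $cn^{-2}$, even if it is given the exact power moments of $\pi_{t+1}$.

## 6. Conclusions

We have determined the worst-case error with which power and logarithmic moments describe piecewise analytic densities. In every dimension, adding the logarithmic moments improves the resolution from $1/N$ to $1/N^3$. The existing convex program achieves this accuracy without any information about the singularities, and the filter of [2] retains it at every fixed time. The gain has a price: with moments of precision $\varepsilon$, in the range of Theorem 3.1(i), the resolution is $1/(N\log^2(1/\varepsilon))$. The full cubic rate therefore requires a number of correct digits proportional to $N$.

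Our lower bounds concern the worst surrogate, and we have not excluded that the rational surrogate is even more accurate. The constants in Theorem 2.3 depend on the horizon and on the observations. A rate uniform in time, edges with corners, and heavier tails on $\mathbb R^d$ are not covered.

## Appendix A. Proof of Theorem 2.3

Each step of the filter commits an error of polynomial size. Proposition 3.5, however, tolerates only exponentially small nonanalytic errors away from $\Sigma$. We therefore keep track of the structure of the error.

Call a family of functions on $\mathbb R$, indexed by $n$, *tame on a finite set $\Sigma$* if it has the form $G+e$ with
$$G\in\mathcal A(\Sigma,M),\qquad \int w_c|e|\le M,$$
where $M$ and $c$ do not depend on $n$. Call it *strongly tame* if, in addition, $w_c|e|\le M$. Both properties are preserved by enlarging $\Sigma$ and by linear combinations with bounded coefficients. With the obvious changes of $\Sigma$, they are also preserved by dilation and by multiplication by $g_t$.

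**Lemma A.1.** *Let $\zeta\in\mathcal A(\Sigma',M)$.*

*(i) If $G\in\mathcal A(\Sigma,M)$, then $\zeta*G\in\mathcal A(\Sigma+\Sigma',M')$, where $M'$ depends only on $M,\Sigma,\Sigma'$. If $\zeta$ and $G$ have orders $\beta$ and $\gamma$, then $\zeta*G$ has order $\beta+\gamma+1$.*

*(ii) Convolution with $\zeta$ maps a family tame on $\Sigma$ to a family strongly tame on $\Sigma+\Sigma'$.*

*Proof.* (i) Fix $x_0\notin\Sigma+\Sigma'$. For real $x$ near $x_0$, split $\int\zeta(x-u)G(u)\,du$ at the points of $\Sigma$ and $x-\Sigma'$. On each interval the integrand is a product of two analytic pieces, and each finite endpoint is either fixed or moves with $x$.

For complex $|x-x_0|<1/(3M)$, keep the real interval belonging to $x_0$ and attach straight segments to the moving endpoints. All arguments stay within $2/(3M)$ of the intervals of their pieces, so this defines a holomorphic continuation. A convolution of Gaussians bounds the integral over the real interval. The attached segments contribute at most $Ce^{-x_0^2/(2M)}$.

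The weak derivatives $\zeta^{(\beta)}$ and $G^{(\gamma)}$ are bounded and integrable, so their convolution is continuous. Hence $\zeta*G\in C^{\beta+\gamma}$, which gives the stated order.

(ii) By (i), it suffices to treat $e$. Fix $r\in(0,1)$ smaller than $1/(2M)$ and than half of every gap of $\Sigma$. The part of $e$ at distance more than $r$ from $\Sigma$ has $L^1$ norm at most $Me^{-cNr^{1/3}}$. Its convolution with $\zeta$ is exponentially small in both $L^1$ and $L^\infty$, which suffices after decreasing $c$.

For $a\in\Sigma$, let $e_a$ be the restriction of $e$ to $[a-r,a+r]$. Write $\zeta_y$ for the holomorphic extension of the germ of $\zeta$ at $y$. For $x\notin a+\Sigma'$, define
$$G_a(x)=\int\zeta_{x-a}(x-u)\,e_a(u)\,du .$$
Near $x_0$, we may replace $\zeta_{x-a}$ by $\zeta_{x_0-a}$. This shows that $G_a\in\mathcal A(a+\Sigma',M')$.

Let $b=\operatorname{dist}(x,a+\Sigma')$. For $|u-a|<\min\{b,r\}$ we have $\zeta_{x-a}(x-u)=\zeta(x-u)$. Hence $\zeta*e_a-G_a$ vanishes if $b>r$, and otherwise
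$$|\zeta*e_a-G_a|(x)\le C\int_{b\le|u-a|\le r}|e|\le Ce^{-cNb^{1/3}}.$$
Since $b\ge\operatorname{dist}(x,\Sigma+\Sigma')$ and the support is bounded, both weighted estimates follow. ∎

By Lemma A.1(i), the exact densities $\pi_t$, $t\ge1$, are piecewise analytic of order $\alpha$. Put $\tau_n=N^{-3(\alpha+1)}$. We prove by induction on $t$ that
$$\frac{\hat\pi_t-\pi_t}{\tau_n}\ \text{ is tame},\qquad \int x^{2j}\hat\pi_t\le(C_tj)^j\quad(1\le j\le n).\tag{12}$$
This is clear for $t=0$.

Assume (12) at time $t$. Since $g_t$ is bounded, $\int g_t\hat\pi_t=\int g_t\pi_t+O(\tau_n)$. Hence (12) also holds for the posteriors $\hat\pi_t^+$ and $\pi_t^+$. The time update is a dilation followed by convolution with $\rho_{\eta_t}$. By Lemma A.1(ii),
$$\tilde\pi_{t+1}=\pi_{t+1}+\tau_n(G+e),$$
where $G+e$ is strongly tame on a set $\Sigma$ containing the break points of $\pi_{t+1}$.

We apply Proposition 3.5 with $\rho=\tilde\pi_{t+1}$ and $F=\pi_{t+1}+\tau_nG$. Condition (b) holds because $\pi_{t+1}$ has order $\alpha$, and (c) holds by strong tameness.

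For (a), note that $\tilde\pi_{t+1}\le\sup\rho_{\eta_t}$, and that the moment bounds follow from Minkowski's inequality. The second moment of $\hat\pi_t^+$ is bounded, so half of its mass lies in a fixed interval. The lower bound on $\rho_{\eta_t}$ then gives $\tilde\pi_{t+1}(x)\ge ce^{-Cx^2}$.

By Lemma 3.2 and (8),
$$\int w_c\,|\hat\pi_{t+1}-\tilde\pi_{t+1}|\le C\tau_n ,$$
so $(\hat\pi_{t+1}-\pi_{t+1})/\tau_n$ is tame. Taking $P=0$, $Q=x^{2j}$ and $\varepsilon=0$ in (5) gives $\int x^{2j}\hat\pi_{t+1}\le\int x^{2j}\tilde\pi_{t+1}$. This proves (12) at time $t+1$.

Tame families are bounded in $L^1$ and $\tau_n=n^{-3(\alpha+1)/2}$, so the theorem follows. ∎

## Appendix B. Proof of Proposition 5.1

We may assume that $\|P\theta\|_1\le2$. Let $(f_0,G)$ be either $(P\theta,\rho)$ or $(Q,\theta/\rho)$. On one of the lines of Section 4, set
$$f=\frac{z^\alpha\,(f_0-G_-)}{G_+-G_-},\qquad \varphi(x)=x^\alpha\mathbf 1_{x>0}.$$
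Then $f$ is holomorphic for $|z|\le2r_0$, and $|f|\le e^{CN}$ there by Lemma 4.2. In both cases the pointwise error is at least $c\min\{1,|f-\varphi|\}$. It therefore suffices to prove
$$E:=\int_{-r_0}^{r_0}\min\{1,|f-\varphi|\}\,dx\ge cN^{-(\alpha+1)},$$
and we may assume that $E\le1/N$.

Let $\mu=\lceil N\rceil$. Take a cutoff $\chi$ supported in $(-r_0,r_0)$, equal to $1$ near $0$, and satisfying (7) with $r=r_0/4$. The $\mu$th derivatives of $\chi f$, and of $\chi\varphi$ on $x>0$, are at most $(CN)^\mu$.

Regard these functions as $2\pi$-periodic, and let $j=\lceil C_2N\rceil$ with $C_2$ large. The Fourier sum $T$ of $\chi f$ of degree $j-1$ satisfies $|T-\chi f|\le e^{-N}$. Integrating by parts $\mu$ times gives
$$\int\chi\varphi\,e^{-ijx}dx=\frac{\alpha!}{(ij)^{\alpha+1}}+O(e^{-N}).\tag{13}$$

The trigonometric Remez inequality [22, §5.1] states that a real trigonometric polynomial of degree at most $j$, bounded by $1$ outside a set of measure $b\le\pi/2$, is bounded by $e^{4jb}$ everywhere. Here $|T|\le3$ outside a set of measure at most $E\le1/N$. Hence $|T|\le C$, and so $|\chi f|\le C$. It follows that
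$$\|T-\chi\varphi\|_1\le CE+Ce^{-N}.$$
Since $\int Te^{-ijx}dx=0$, comparison with (13) gives $E\ge cN^{-(\alpha+1)}$. ∎
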